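\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cut}{cut}
\begin{document}
\title{Latent Sentiment Detection in Online Social Networks: The Exact Order of the Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the error probability of optimal latent sentiment detection when the social network acts as an Ising prior. Prabhu, Negi and Rodrigues bounded this probability from above. We give matching upper and lower bounds. If the strength $\gamma$ of the latent sentiment is at least the reliability $\varepsilon$ of the measurements, the error probability equals $B/\sqrt n$ up to factors depending only on $\varepsilon$, where $B$ is the Bhattacharyya coefficient. This holds for every network of $n$ users and at every temperature. In the same regime, the error probability has a fully polynomial randomized approximation scheme, and the earlier bound is exponentially loose on all connected networks of bounded degree. Some condition on $\gamma$ is necessary: for $\gamma<\log\cosh\varepsilon$ the formula fails and approximation is NP-hard. For the complete, star and closed-chain networks we obtain the exact error exponent at all parameter values.
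\end{abstract}

\section{Introduction}
Posts on an Online Social Network (OSN) are often read in bulk to learn whether a community supports or opposes some position. Automatic classifiers misread many individual posts, but connected users tend to agree, and a detector can exploit this. Prabhu, Negi and Rodrigues \cite{pnr} modeled the community's \emph{latent sentiment} as the sign of the external field of an Ising model, observed through binary symmetric channels. Their main theorem bounds the error probability $P_e$ of the Maximum A Posteriori (MAP) detector from above in terms of two partition functions. It comes with no converse. Tong and Negi \cite{tn1,tn2} later analyzed voting detectors for a different target, the majority or supermajority of the expressed sentiments.

The Bhattacharyya coefficient $B$ gives a classical upper bound on the error of any binary test \cite{kailath}, and sharp asymptotics are known for independent observations \cite{br}. Error exponents and R\'enyi divergences have also been obtained for one-dimensional models \cite{hmo,fuh}. These arguments use a product or chain structure, which a social network need not have. On the computational side, the Bayes error can be approximated for product distributions and is NP-hard to approximate for Bayesian networks \cite{sim}. There are also algorithms for the total variation and Hellinger distances between Ising models \cite{fly,ff}, but a relative approximation of these distances does not determine an exponentially small $P_e$. We are not aware of an earlier converse for the model of \cite{pnr} that is tight on general networks. We therefore ask two questions.
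\begin{enumerate}
\item What is the true error probability on an arbitrary network, and can it be computed?
\item How does the true error exponent depend on the network, and how does it compare with the exponent in \cite{pnr}?
\end{enumerate}
Our main result is that $P_e$ is of order $B/\sqrt n$, uniformly over all networks and temperatures, whenever the sentiment strength $\gamma$ is at least the measurement reliability $\varepsilon$. The difficulty lies in the normalized geometric mean of the two observation laws. This measure has interactions of all orders, and for small $\gamma$ it can split into two phases, in which case $B$ has the wrong exponent. We show that for $\gamma\ge\varepsilon$ it satisfies a Poincar\'e inequality with an absolute constant, even where Dobrushin's condition fails.

Section II sets up the model and the detector. Section III states the two-sided bound and its consequences for computation and for the error exponent. Section IV compares network topologies, and Section V concludes. All proofs are in the Appendix.

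\section{Latent sentiment detection problem}
\subsection{Model}
We use the model of \cite{pnr}, and allow arbitrary couplings $J_{ij}\ge0$ between the $n$ users. A network is \emph{unweighted} if $J_{ij}=JA_{ij}$ for an adjacency matrix $A$ and some $J>0$. The energy $\theta x^TAx$ of \cite{pnr} corresponds to $J=2\theta$. For $h\in\mathbb R^n$ let
\[
Z(h)=\sum_{x\in\{\pm1\}^n}\exp\Big\{\sum_{i<j}J_{ij}x_ix_j+h^Tx\Big\},
\]
and let $\langle\cdot\rangle_h$ denote expectation under the corresponding Ising measure. Note that $Z(-h)=Z(h)$.

The latent sentiment $t$ is uniform on $\{\pm1\}$. Given $t$, the expressed sentiments $x$ follow the Ising measure with field $t\gamma\one$, where $\gamma>0$ and $\one$ is the all-ones vector. We observe $y\in\{\pm1\}^n$, obtained by flipping each $x_i$ independently with probability $p_{bsc}\in(0,\frac12)$. With $\varepsilon=\frac12\log\frac{1-p_{bsc}}{p_{bsc}}>0$, the law of $y$ given $t=\pm1$ is
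\begin{equation}
p_\pm(y)=\frac{Z(\varepsilon y\pm\gamma\one)}{(2\cosh\varepsilon)^nZ(\gamma\one)}.
\label{law}
\end{equation}
In particular $p_-(y)=p_+(-y)$. We write $E_\pm$ for expectation given $t=\pm1$.

\subsection{Practical meaning of the condition $\gamma\ge\varepsilon$}
An isolated user dissents from the latent sentiment with probability $1/(1+e^{2\gamma})$, and a post is misread with probability $1/(1+e^{2\varepsilon})$. Thus $\gamma\ge\varepsilon$ says that misreading is at least as frequent as dissent. The condition does not restrict degrees, community structure or homophily. It includes the setting $\gamma=\varepsilon=0.5$ used in \cite{pnr} to study the effect of $\theta$.

\subsection{MAP sentiment detector}
The MAP detector outputs the sign of $L(y)=\log(p_+(y)/p_-(y))$. Define
\[
B=\sum_y\sqrt{p_+(y)p_-(y)},\qquad Q(y)=\frac{\sqrt{p_+(y)p_-(y)}}{B}.
\]
The measure $Q$ is even in $y$, the function $L$ is odd, and
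\begin{equation}
P_e=\frac12\sum_y\min\{p_+(y),p_-(y)\}=\frac B2\,E_Q\,e^{-|L|/2}.
\label{pe}
\end{equation}

\section{Two-sided analysis of sentiment detection}
\subsection{$P_e$ upper and lower bounds}
Theorem 1 of \cite{pnr} states that $P_e\le P_{e,UB}$, where
\begin{align}
P_{e,UB}&=\min_b\left(\frac{\cosh2b+\cosh2\varepsilon}{2\cosh^2\varepsilon}\right)^{n/2}\frac{Z(\beta(b)\one)}{Z(\gamma\one)},\label{old}\\
\beta(b)&=\gamma-\frac12\log\frac{\cosh(b+\varepsilon)}{\cosh(b-\varepsilon)}.\nonumber
\end{align}
We improve it as follows.

\emph{Theorem 1:} For all networks and parameters, $P_e\le B/2\le P_{e,UB}/2$. Moreover, for each $\varepsilon>0$ there is $c(\varepsilon)>0$ such that, for all $\gamma\ge\varepsilon$, all $n$ and all couplings $J_{ij}\ge0$,
\begin{equation}
c(\varepsilon)\,\frac B{\sqrt n}\;\le\;P_e\;\le\;\frac{1.05}{1-\sech2\varepsilon}\,\frac B{\sqrt n}.
\label{main}
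\end{equation}

\emph{Proof:} See Appendix B.

The first assertion is elementary, and the substance of the theorem is \eqref{main}. It shows that in this regime no bound can improve on ours by more than a factor depending on $\varepsilon$, on any network. We have not optimized $c(\varepsilon)$.

\subsection{Computation of the error probability}
Both $B$ and $P_e$ are sums of $2^n$ terms, each involving partition functions. The proof of Theorem 1 nevertheless gives an efficient way to evaluate them. For small $\gamma$, even a crude evaluation is intractable.

\emph{Theorem 2:} Fix positive rational $J,\gamma,\varepsilon$, and let the input be an unweighted network.
\begin{enumerate}
\item[(a)] If $\gamma\ge\varepsilon$, there is a randomized algorithm that, given $\delta\in(0,1)$, computes $B$ and $P_e$ within a factor $1\pm\delta$ with probability at least $3/4$, in time polynomial in $n$ and $1/\delta$.
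\item[(b)] If $\gamma<\log\cosh\varepsilon$, then for every fixed $\delta\in(0,1)$ it is NP-hard to approximate $P_e$ within a factor $\exp(n^{1-\delta})$.
\end{enumerate}

\emph{Proof:} See Appendix C.

\subsection{Error exponent}
For a sequence of networks, let $\alpha=\liminf_n(-\frac1n\log P_e)$. Define $\alpha_B$ and $\alpha_{UB}$ in the same way from $B$ and $P_{e,UB}$. Theorem 1 gives $\alpha\ge\alpha_B\ge\alpha_{UB}$, with $\alpha=\alpha_B$ for every sequence when $\gamma\ge\varepsilon$. On connected networks of bounded degree, the gain over \eqref{old} is exponential.

\emph{Theorem 3:} Suppose $\gamma>\frac12\log\cosh2\varepsilon$, as is the case when $\gamma\ge\varepsilon$. There is $\delta=\delta(J,\Delta,\gamma,\varepsilon)>0$ such that every connected unweighted network with $n\ge3$ users and degrees at most $\Delta$ satisfies
\[
B\le e^{-\delta n}P_{e,UB}.
\]
Hence $\alpha\ge\alpha_{UB}+\delta$ along any sequence of such networks.

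\emph{Proof:} See Appendix D.

\section{Exact results: Error exponent of different networks}
In \cite{pnr}, three topologies are compared by plotting $\alpha_{UB}$. We can now compare the true exponents. Let $I(\mu)=-\frac12\log(1-\mu^2)$ for $0\le\mu<1$, and $I(\mu)=0$ for $\mu<0$.

\emph{Theorem 4:} Parts (a)--(c) hold for all $J,\gamma,\varepsilon>0$.
\begin{enumerate}
\item[(a)] For the complete network,
\[
\alpha=\min\{2\gamma,\log\cosh\varepsilon\},\qquad\alpha_B=\min\{\gamma,\log\cosh\varepsilon\}.
\]
\item[(b)] For the star, with $\mu_\pm=\tanh\varepsilon\,\tanh(\gamma\pm J)$,
\[
\alpha=\min\Big\{I(\mu_+),\ \log\frac{\cosh(\gamma+J)}{\cosh(\gamma-J)}+I(\mu_-)\Big\}.
\]
\item[(c)] For the closed chain, $\alpha=\alpha_B$. If $B_k$ is the Bhattacharyya coefficient of a path of $k$ users, then $|\alpha+\frac1k\log B_k|\le2J/k$ for every $k$.
\item[(d)] If $\gamma\ge\varepsilon$, then on every finite network $P_e$ is nonincreasing in each $J_{ij}$.
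\end{enumerate}

\emph{Proof:} See Appendix E.

By (a), the lower bound in \eqref{main} fails by an exponential factor whenever $\gamma<\log\cosh\varepsilon$. If $2\gamma\le\log\cosh\varepsilon$, the bound \eqref{old} captures at most half of the exponent of the complete network. By (d), adding a link never hurts the detector when $\gamma\ge\varepsilon$, so the complete network is the best unweighted network and the empty one is the worst. At $J=\gamma=\varepsilon=0.5$, the exponents of the empty, star and complete networks are $0.0233$, $0.0661$ and $0.1201$. For the chain, Theorem 3 shows that the true exponent at these values is strictly larger than $\alpha_{UB}$.

\section{Conclusion}
For $\gamma\ge\varepsilon$, we have determined the error probability of latent sentiment detection up to constant factors on every homophilic network, and shown how to approximate it in polynomial time. For $\gamma<\log\cosh\varepsilon$, the formula fails and approximation is NP-hard. We do not settle the range $\log\cosh\varepsilon\le\gamma<\varepsilon$ for general networks. There the posterior fields $\gamma\pm\varepsilon$ have both signs, and the GHS inequality, on which our proof depends, does not apply.

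\appendices
\section{Notation and correlation inequalities}
Let $y^{i\pm}$ be $y$ with its $i$th entry set to $\pm1$. Put $\nabla_iu(y)=u(y^{i+})-u(y^{i-})$, which does not depend on $y_i$, and put $S=\sum_iy_i$. ``Increasing'' and ``decreasing'' are meant weakly and coordinatewise. We use three classical inequalities.
\begin{itemize}
\item \emph{FKG} \cite{fkg}. If a positive probability measure $\mu$ on $\{\pm1\}^n$ satisfies $\nabla_i\nabla_j\log\mu\ge0$ for all $i\ne j$, then increasing functions have nonnegative covariance under $\mu$. This applies to the Ising measure with any field, so $\partial_i\partial_j\log Z\ge0$ everywhere. By \eqref{law}, it then also applies to $p_\pm$ and to their tilts by $e^{bS}$.
\item \emph{Griffiths} \cite{ks}. For $h\ge0$, the mean of any product of spins is nonnegative, and is increasing in all fields and couplings. In particular $\langle x_i\rangle_h\ge\tanh h_i$.
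\item \emph{GHS} \cite{ghs}. For $h\ge0$ and all $i,j,k$, we have $\partial_i\partial_j\partial_k\log Z(h)\le0$.
\end{itemize}

\section{Proof of Theorem 1}
\subsection{Comparison with the earlier bound}
We have $E_-[e^{bS}\mid x]=\prod_i\big(\cosh(b+\varepsilon x_i)/\cosh\varepsilon\big)$ and
\begin{equation}
\cosh(b+\varepsilon x_i)=\Big(\frac{\cosh2b+\cosh2\varepsilon}2\Big)^{1/2}e^{(\gamma-\beta(b))x_i}.
\label{tilt}
\end{equation}
Hence $P_{e,UB}=\min_bE_-e^{bS}$, which is the Chernoff bound for majority voting. For any odd function $u$, the function $u-L/2$ has mean zero under $Q$, so Jensen's inequality gives
\begin{equation}
E_-e^{u}=B\,E_Qe^{u-L/2}\ge B.
\label{odd}
\end{equation}
Together with \eqref{pe}, this proves $P_e\le B/2\le P_{e,UB}/2$. In the rest of this appendix, $\gamma\ge\varepsilon$.

\subsection{Conditional probabilities under $Q$}
Put $\kappa=\log\cosh2\varepsilon$ and
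\[
F(y)=\log Z(\gamma\one+\varepsilon y),\qquad f_i=\nabla_iF,\qquad c_{ij}=\nabla_i\nabla_jF\quad(i\ne j).
\]
Differences of $F$ in distinct coordinates are integrals of the corresponding derivatives of $\log Z$ over fields in $[\gamma-\varepsilon,\gamma+\varepsilon]\subset[0,\infty)$. Griffiths' inequality gives $f_i\ge\int_0^{2\varepsilon}\tanh v\,dv=\kappa$. Using also FKG and GHS, we obtain
\begin{equation}
\kappa\le f_i\le2\varepsilon<\kappa+\log2,\qquad c_{ij}\ge0,\qquad c_{ij}\text{ is decreasing in }y.
\label{local}
\end{equation}
The reading of GHS as a diminishing-returns property is borrowed from \cite{bkm}.

Since $L(y)=F(y)-F(-y)$, we have $\nabla_iL(y)=f_i(y)+f_i(-y)$, and so
\begin{equation}
2\kappa\le\nabla_iL\le4\varepsilon.
\label{incr}
\end{equation}
Let $q_i(y)=Q(y_i=+1\mid y_k,\ k\ne i)$. Since $Q(y)\propto e^{(F(y)+F(-y))/2}$,
\[
\log\frac{q_i(y)}{1-q_i(y)}=\frac{f_i(y)-f_i(-y)}2 .
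\]
The right side is at most $\frac12\log2$ in absolute value, and the logistic function has slope at most $\frac14$. With $q_0=\sqrt2-1$, it follows that for $i\neq j$,
\begin{equation}
q_0\le q_i\le1-q_0,\qquad0\le\nabla_jq_i(y)\le\frac{c_{ij}(y)+c_{ij}(-y)}8.
\label{q}
\end{equation}
Write $\eta_i=(1+y_i)/2$ and $v_i=q_i(1-q_i)\in[0.24,0.25]$. Conditioning on all coordinates but the $i$th gives, for any function $u$,
\begin{equation}
E_Q[(\eta_i-q_i)u]=E_Q[v_i\nabla_iu].
\label{ibp}
\end{equation}

\subsection{A Poincar\'e inequality on every network}
Consider the Markov chain that resamples each $y_i$ at rate one according to $q_i$. Its generator $\mathcal Gu=\sum_i(q_i-\eta_i)\nabla_iu$ is self-adjoint in $L^2(Q)$.

\emph{Lemma 1:} For every function $u$ and every $s\ge0$,
\begin{equation}
\max_{j,y}|\nabla_je^{s\mathcal G}u(y)|\le7e^{-s/2}\max_{j,y}|\nabla_ju(y)|.
\label{contract}
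\end{equation}
Consequently $\Var_Q(u)\le\frac12\sum_iE_Q(\nabla_iu)^2$.

The classical proof of such an estimate \cite[Ch.~I]{liggett} needs a worst-case bound on $\sum_i\nabla_jq_i(y)$. Here this sum can be of order $n$, for example on the complete network with $\gamma=\varepsilon$ and $y=-\one$. We bound instead its integral along the chain, which telescopes.

\emph{Proof:} Let $g_j(s,\cdot)=\nabla_je^{s\mathcal G}u$ and $a(s)=\max_{j,y}|g_j(s,y)|$. Let $\mathcal G_j$ be the generator of the chain with $y_j$ frozen at $-1$. The product rule $\nabla_j(\varphi\psi)=\varphi(y^{j-})\nabla_j\psi+(\nabla_j\varphi)\psi(y^{j+})$ gives
\[
\partial_sg_j=(\mathcal G_j-1)g_j+\sum_{i\ne j}\nabla_jq_i(y)\,g_i(s,y^{j+}).
\]
Let $Y_r$ be the frozen chain started from $y^{j-}$. By variation of constants,
\begin{equation}
|g_j(s,y)|\le e^{-s}a(0)+\int_0^se^{-r}\,E\Big[\sum_{i\ne j}\nabla_jq_i(Y_r)\Big]a(s-r)\,dr.
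\label{duhamel}
\end{equation}

Let $\xi^\rho$ have independent entries, each equal to $+1$ with probability $\rho$, and put $\phi_j(\rho)=Ef_j(\xi^\rho)$. Differentiating this polynomial gives $\phi_j'(\rho)=\sum_{i\ne j}Ec_{ij}(\xi^\rho)$. By \eqref{local}, $\phi_j'$ is nonnegative and decreasing, and $\phi_j(q_0)-\phi_j(0)\le\log2$.

Drive $Y$ by independent Poisson clocks and uniform variables on $[0,1]$. When clock $i$ rings, set $y_i=+1$ exactly when the attached uniform variable is at most $q_i$. For $i\ne j$, set $\xi_i=+1$ if clock $i$ has rung by time $r$ and its latest uniform variable is at most $q_0$, and set $\xi_i=-1$ otherwise. These entries are independent with parameter $\rho_r=q_0(1-e^{-r})$, and $Y_r\ge\xi$ outside coordinate $j$. Using uniform variables above $1-q_0$ gives in the same way $-Y_r\ge\xi'$, where $\xi'$ has the law of $\xi$. Since $c_{ij}$ is decreasing and does not depend on $y_j$, \eqref{q} yields
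\[
E\sum_{i\ne j}\nabla_jq_i(Y_r)\le\tfrac14\phi_j'(\rho_r)
\]
for every starting point.

Substitute $z=1-e^{-r}$ and apply Chebyshev's integral inequality to the increasing function $(1-z)^{-1/2}$ and the decreasing function $\phi_j'(q_0z)$:
\begin{align*}
\frac14\int_0^\infty e^{-r/2}\phi_j'(\rho_r)\,dr&=\frac14\int_0^1\frac{\phi_j'(q_0z)}{\sqrt{1-z}}\,dz\\
&\le\frac12\int_0^1\phi_j'(q_0z)\,dz\le\frac{\log2}{2q_0}<\frac67.
\end{align*}
For any $s_0$, the finite number $M=\max_{s\le s_0}e^{s/2}a(s)$ therefore satisfies $M\le a(0)+\frac67M$, by \eqref{duhamel}. This proves \eqref{contract}.

Applied to a nonconstant eigenfunction of $-\mathcal G$, \eqref{contract} shows that its eigenvalue is at least $\frac12$. Hence, by \eqref{ibp},
\[
\Var_Q(u)\le-2E_Q[u\,\mathcal Gu]=2\sum_iE_Q[v_i(\nabla_iu)^2].
\]
Since $v_i\le\frac14$, the lemma follows. \hfill$\blacksquare$

As $E_QL=0$, Lemma 1 and \eqref{incr} give $E_QL^2\le8\varepsilon^2n$, and so
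\begin{equation}
E_Q|L|\le3\varepsilon\sqrt n.
\label{firstmoment}
\end{equation}
By \eqref{pe} and Jensen's inequality, this already gives the error exponent. It remains to obtain the factor $n^{-1/2}$.

\subsection{The upper bound}
Anti-concentration bounds of order $n^{-1/2}$ are known for independent variables \cite{fks} and for linear statistics of Ising models \cite{chang}. For the nonlinear statistic $L$ we use the function
\[
D=\sum_i(\eta_i-q_i),
\]
of the kind that appears in Chatterjee's version of Stein's method \cite{chatterjee}. It is odd, and $\nabla_iD\le1$ by \eqref{q}. Summing \eqref{ibp} gives
\begin{equation}
E_Q[Du]=\sum_iE_Q[v_i\nabla_iu].
\label{stein}
\end{equation}
Taking $u=D$ shows that $E_QD^2\le n/4$.

For $U>0$ let $\Psi_U(z)=\sgn(z)(1-e^{-|z|/U})$, so that $\Psi_U'(z)=e^{-|z|/U}/U$. The interval $[L(y^{i-}),L(y^{i+})]$ has length at least $2\kappa$ and has $L(y)$ as an endpoint. Therefore
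\begin{equation}
\nabla_i[\Psi_U(L)](y)\ge(1-e^{-2\kappa/U})\,e^{-|L(y)|/U}.
\label{psi}
\end{equation}
Take $u=\Psi_2(L)$ in \eqref{stein}. Since $|u|\le1$,
\[
\frac{\sqrt n}2\ge E_Q|D|\ge0.24\,n\,(1-e^{-\kappa})\,E_Qe^{-|L|/2}.
\]
As $e^{-\kappa}=\sech2\varepsilon$, the upper bound in \eqref{main} follows from \eqref{pe}.

\subsection{The lower bound}
For $\lambda\ge0$, the inequality $\nabla_iD\le1$ implies $\nabla_ie^{\lambda D}(y)\le(e^\lambda-1)e^{\lambda D(y)}$ for either value of $y_i$. Indeed, the left side is nonpositive unless $D(y^{i-})$ is the smaller of the two values. By \eqref{stein}, $\frac d{d\lambda}\log E_Qe^{\lambda D}\le\frac n4(e^\lambda-1)$. Integrating, and using that $D$ is odd, we obtain
\begin{equation}
E_Qe^{\lambda|D|}\le2e^{n\lambda^2/4},\qquad0\le\lambda\le1.
\label{mgf}
\end{equation}

Set $K=81(1+3\varepsilon)^2/\kappa^2\ge1$ and $n_0=\max\{K,4\kappa^2K^2\}$, and suppose first that $n\ge n_0$. Let
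\[
U=\sqrt n/K,\qquad W=e^{-|L|/U},\qquad w=E_QW.
\]
By \eqref{firstmoment} and Jensen's inequality, $w\ge e^{-3\varepsilon K}$.

Apply \eqref{stein} to $u=\sgn(L)-\Psi_U(L)=\sgn(L)W$. By \eqref{incr}, $\nabla_i\sgn(L)$ is at most $2$, and vanishes unless $|L|\le4\varepsilon$. Since $2\kappa/U\le1$, we have $1-e^{-2\kappa/U}\ge\kappa K/\sqrt n$. Using \eqref{psi}, we get
\begin{equation}
\frac n2\,Q(|L|\le4\varepsilon)\ge0.24\,\kappa K\sqrt n\,w-E_Q[|D|W].
\label{flux}
\end{equation}
To bound the last term, take $\lambda=\sqrt{K/n}\le1$ and apply Jensen's inequality under the probability measure $WQ/w$. Since $W\le1$, \eqref{mgf} gives
\[
\frac{\lambda E_Q[|D|W]}w\le\log\frac{E_Qe^{\lambda|D|}}w\le\log2+\frac K4+3\varepsilon K\le(1+3\varepsilon)K.
\]
Thus $E_Q[|D|W]\le(1+3\varepsilon)\sqrt{Kn}\,w$. By the choice of $K$, the first term on the right of \eqref{flux} is $2.16(1+3\varepsilon)\sqrt{Kn}\,w$. Hence $Q(|L|\le4\varepsilon)\ge2w/\sqrt n$, and \eqref{pe} yields
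\[
P_e\ge e^{-2\varepsilon-3\varepsilon K}\,\frac B{\sqrt n}.
\]
If $n<n_0$, then \eqref{pe}, \eqref{firstmoment} and Jensen's inequality give $P_e\ge\frac12Be^{-3\varepsilon\sqrt{n_0}/2}$. Both $K$ and $n_0$ depend only on $\varepsilon$, so Theorem 1 is proved. \hfill$\blacksquare$

\section{Proof of Theorem 2}
\subsection{The algorithm}
Jerrum and Sinclair \cite{js} gave a fully polynomial randomized approximation scheme for the zero-field partition function with arbitrary nonnegative couplings. For $h\ge0$, the number $2Z(h)$ is such a partition function, with one extra spin coupled to each $x_i$ with strength $h_i$. So every value of $Z$ used below can be found in polynomial time, with any inverse-polynomial relative error and failure probability.

Apply \eqref{contract} to indicator functions. From any start, the law of the chain at time $s$ is within $7ne^{-s/2}$ of $Q$ in total variation. Thus an expected $O(n\log(n/\zeta))$ updates give accuracy $\zeta$, and the Poisson number of updates can be truncated at a polynomial value. Each update needs $q_i$, which is determined by four values of $Z$ at nonnegative fields. An additive error in $q_i$ changes the output law by at most that error per update. Hence $Q$ can be sampled to any inverse-polynomial accuracy. The same holds for the measure $Q_a$ obtained by replacing $\varepsilon$ with any $a\in[0,\varepsilon]$, where $Q_0$ is uniform.

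Let $G(a)=\sum_y\sqrt{Z(\gamma\one+ay)Z(\gamma\one-ay)}$ and $a_k=k\varepsilon/n$. Since $G(0)=2^nZ(\gamma\one)$,
\[
B=(\cosh\varepsilon)^{-n}\prod_{k=0}^{n-1}\frac{G(a_{k+1})}{G(a_k)}.
\]
The $k$th factor is the $Q_{a_k}$-mean of the ratio of the corresponding summands. This ratio lies in $[e^{-\varepsilon},e^\varepsilon]$, because $|\partial_i\log Z|\le1$. By Hoeffding's inequality, polynomially many samples estimate every factor within relative error $\delta/(10n)$. Finally, $e^{-|L|/2}$ lies in $[0,1]$ and has $Q$-mean at least $2c(\varepsilon)/\sqrt n$ by Theorem 1. Polynomially many samples estimate this mean within relative error $\delta/10$, and \eqref{pe} gives $P_e$.

\subsection{Hardness}
We reduce from Minimum Bisection, which is NP-hard \cite{gjs}. Balanced cuts are also the source of hardness for the Ising model at fixed magnetization \cite{cdkp}.

Given a graph on $N$ vertices, replace each vertex by a clique of size $K\ge N^2$, and each edge by a matching of $m\le K$ links between the two cliques. The network has $n=NK$ users, each with fewer than $N$ neighbors outside its clique.

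Round a configuration $x$ to the majority sign in each clique, breaking ties by $+1$, and suppose this changes $k$ spins. Then $x$ breaks at least $kK/2$ links inside cliques. If all $|h_i|\le\gamma+\varepsilon$, its weight in $Z(h)$ is at most $\omega^k$ times that of the rounded configuration, where $\omega=e^{-JK+2(JN+\gamma+\varepsilon)}$. For large $K$ we have $(1+\omega)^n\le2$. So $Z(h)$ is within a factor $2$ of the sum over configurations that are constant on cliques.

Index these configurations by $\sigma\in\{\pm1\}^N$. Let $\pi_\sigma$ be the law of $y$ given $\sigma$, and let $\cut(\sigma)$ be the size of the cut in the original graph. Then, uniformly in $y$,
\begin{align}
p_t(y)&=e^{O(N)}\sum_\sigma w_t(\sigma)\pi_\sigma(y),\label{mixture}\\
w_t(\sigma)&=\exp\Big\{-2Jm\cut(\sigma)-\gamma K\sum_v(1-t\sigma_v)\Big\},\nonumber
\end{align}
because $1\le\sum_\sigma w_t(\sigma)\le2^N$. It follows that $P_e=e^{O(N)}\max_{\sigma,\sigma'}R(\sigma,\sigma')$, where
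\[
R(\sigma,\sigma')=\sum_y\min\{w_+(\sigma)\pi_\sigma(y),\,w_-(\sigma')\pi_{\sigma'}(y)\}.
\]
On the diagonal,
\[
\log R(\sigma,\sigma)=-\gamma n-\gamma K\Big|\sum_v\sigma_v\Big|-2Jm\cut(\sigma).
\]
If $\sigma$ and $\sigma'$ differ in $d\ge1$ places, bounding the minimum by the geometric mean gives
\[
\log R(\sigma,\sigma')\le-\gamma n-Kd(\log\cosh\varepsilon-\gamma).
\]
Now let $N$ be even, $m=N^r$ and $K=N^{r+3}$, with $r\ge2$. Then $m\cut(\sigma)=o(K)$. Since $\gamma<\log\cosh\varepsilon$, for large $N$ the maximum is attained at a balanced $\sigma=\sigma'$. If $b^*$ is the size of a minimum bisection, then
\[
\log P_e=-\gamma n-2JN^rb^*+O(N),\qquad n=N^{r+4}.
\]
Choose $r$ with $(r+4)(1-\delta)<r$. An estimate of $\log P_e$ with additive error $n^{1-\delta}$ then determines $b^*$ for all large $N$. \hfill$\blacksquare$

\section{Proof of Theorem 3}
We add an odd correction to the statistic $bS$ in \eqref{odd}. Let $\Lambda(b)=\log E_-e^{bS}$, and tilt the joint law of $(x,y)$ given $t=-1$ by $e^{bS}$. By \eqref{tilt}, $x$ then has the Ising law with field $-\beta(b)\one$. Given $x$, the $y_i$ are independent with means $\tanh(b+\varepsilon x_i)$. This mean is affine in $x_i$, with slope $\tau=-\beta'(b)\in(0,1)$.

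The function $\Lambda$ is strictly convex, and $\Lambda'(0)\le0\le\Lambda'(\varepsilon)$. From now on let $b\in[0,\varepsilon]$ be its minimizer, and let $\tilde E$ denote the tilted expectation. Then
\[
\tilde ES=0,\qquad\tau\ge\tfrac12\tanh\varepsilon,\qquad\beta_0\le\beta(b)\le\gamma,
\]
where $\beta_0=\gamma-\frac12\log\cosh2\varepsilon>0$. Below, $c_1,c_2,C$ are positive and depend only on $J,\Delta,\gamma,\varepsilon$.

\emph{Step 1: a nonzero third cumulant.} We need a quantitative form of GHS, related to one of Graham \cite{graham}. Let $i,j,k$ be distinct users with $i$ and $k$ adjacent to $j$. Flip all spins, so that the field is $\beta=\beta(b)>0$, and then let $h_j$ vary. Put $m=\langle x_j\rangle$ and
\[
\lambda_l=\tfrac12\big(\langle x_l\mid x_j=1\rangle-\langle x_l\mid x_j=-1\rangle\big).
\]
The conditional laws given $x_j$ do not depend on $h_j$. Hence
\[
\Cov(x_i,x_k)=a_0+a_1m+\lambda_i\lambda_k(1-m^2),
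\]
with $a_0,a_1,\lambda_i,\lambda_k$ independent of $h_j$. Differentiating in $h_j$ shows that the third cumulant of $(x_i,x_j,x_k)$ is $(1-m^2)(a_1-2\lambda_i\lambda_km)$. Let $m_0$ be the value of $m$ at $h_j=0$. GHS at that point gives $a_1\le2\lambda_i\lambda_km_0$. At $h_j=\beta$, the cumulant is therefore at most
\[
-2(1-m^2)\lambda_i\lambda_k(m-m_0).
\]

Put $\zeta=\sech^2(\gamma+J\Delta)$. We have $0\le m_0\le\tanh(J\Delta)$ and $m=\tanh(\beta+\tanh^{-1}m_0)$, so $1-m^2\ge\zeta$ and $m-m_0\ge\beta_0\zeta$. Also, $\langle x_i\mid x_j\rangle$ is the conditional mean of $\tanh(\beta+J\sum_{l\sim i}x_l)$. Raising $x_j$ raises this function by at least $2J\zeta$, and by FKG it raises the law of the other spins stochastically. Thus $\lambda_i\ge J\zeta$, and likewise $\lambda_k\ge J\zeta$.

The tilted third cumulant of $(y_i,y_j,y_k)$ is $\tau^3$ times that of $(x_i,x_j,x_k)$, so its absolute value is at least $2\tau^3\beta_0J^2\zeta^4$. Expanding in moments, this absolute value is at most six times the largest of $|\tilde Ey_i|$, $|\tilde Ey_j|$, $|\tilde Ey_k|$ and $|\tilde Ey_iy_jy_k|$. So one of these four odd monomials has tilted mean at least $c_1$ in absolute value.

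\emph{Step 2: the correction.} Take a maximal family of disjoint three-vertex paths. Every user lies on some three-vertex path, and hence within distance two of the family. The family therefore has at least $n/(3+3\Delta^2)$ members. From each member take the monomial found in Step 1, with the sign that makes its tilted mean negative, and let $T$ be the sum. Then $T$ is odd and $\tilde ET\le-c_2n$. Since $|\nabla_iT|\le2$, both $S+T$ and $S-T$ are increasing.

\emph{Step 3: concentration.} By GHS, the mean of $\sum_ix_i$ is concave in a uniform field $\beta\ge0$. It takes values in $[0,n]$, so its derivative $\Var(\sum_ix_i)$ is at most $n/\beta$. For $|z|\le\beta_0/2$ we have $\beta(b+z)\ge\beta_0/2$. Conditioning on $x$ then gives $\Lambda''(b+z)\le n+2n/\beta_0$. Hence $\tilde Ee^{zS}\le e^{Cnz^2}$ in this range.

We transfer this bound to $\bar T=T-\tilde ET$ by a comparison in the spirit of Newman \cite{newman}. For $z\ge0$, FKG and Jensen's inequality give
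\begin{align*}
\tilde Ee^{z\bar T}&\le\tilde Ee^{z(S+\bar T)}\,\tilde Ee^{-zS},\\
\tilde Ee^{2zS}&\ge\tilde Ee^{z(S+\bar T)}\,\tilde Ee^{z(S-\bar T)}\ge\tilde Ee^{z(S+\bar T)}.
\end{align*}
By \eqref{odd}, for $0\le z\le\beta_0/4$,
\[
B\le E_-e^{bS+zT}=P_{e,UB}\,\tilde Ee^{zT}\le P_{e,UB}\,e^{-c_2nz+5Cnz^2}.
\]
Taking $z=\min\{\beta_0/4,\,c_2/(10C)\}$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem 4}
\emph{(a)} Write $\asymp$ for equality up to constant factors. Equation \eqref{mixture} holds for all $\gamma$ and $\varepsilon$. With $N=1$ it gives $p_\pm\asymp\pi_\pm+e^{-2\gamma n}\pi_\mp$, where $\pi_\pm$ is the law of $y$ given $x=\pm\one$. Hence, pointwise,
\begin{align*}
\min\{p_+,p_-\}&\asymp\min\{\pi_+,\pi_-\}+e^{-2\gamma n}\max\{\pi_+,\pi_-\},\\
\sqrt{p_+p_-}&\asymp\sqrt{\pi_+\pi_-}+e^{-\gamma n}\max\{\pi_+,\pi_-\}.
\end{align*}
Now $\sum_y\max\{\pi_+,\pi_-\}\in[1,2]$ and $\sum_y\sqrt{\pi_+\pi_-}=(\cosh\varepsilon)^{-n}$. By Cram\'er's theorem, $\sum_y\min\{\pi_+,\pi_-\}=(\cosh\varepsilon)^{-n}e^{o(n)}$. Summing over $y$ proves (a).

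\emph{(b)} Given $t$ and the observations of the leaves, each value of the hub's observation has probability between $p_{bsc}$ and $1-p_{bsc}$. Discarding it therefore changes $P_e$ by a bounded factor. The log-likelihood ratio of the leaves is odd and symmetric. It is also increasing, because $\langle x_i\rangle_h$ increases with $h$. So majority voting among the leaves is optimal for these observations.

Given $t=+1$, the hub spin equals $\pm1$ with probability proportional to $e^{\pm\gamma}\cosh^{n-1}(\gamma\pm J)$. Given the hub spin, the leaf observations are independent with mean $\mu_\pm$. By Cram\'er's theorem, the vote then errs with probability $e^{-nI(\mu_\pm)+o(n)}$. Adding the two cases proves (b).

\emph{(c)} We use a standard block decomposition, as in \cite{hmo}. Suppose that deleting $m$ links leaves components of size at most $k$. By \eqref{law}, the deletion changes each $p_\pm(y)$, and hence $P_e$ and $B$, by a factor of at most $e^{2Jm}$. After the deletion, $Q$ is a product over the components. Under it, $L$ is a sum of independent symmetric terms, each bounded by $2\gamma$ times the size of its component. So $E_Q|L|\le2\gamma\sqrt{kn}$. By \eqref{pe} and Jensen's inequality, the original network satisfies
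\[
\tfrac12B\,e^{-4Jm-\gamma\sqrt{kn}}\le P_e\le\tfrac12B.
\]
For the closed chain we may take $m=\lceil n/k\rceil$. The choice $k=\lceil n^{1/3}\rceil$ gives $\alpha=\alpha_B$. For fixed $k$, the same deletion gives $|\log B-\frac nk\log B_k|\le2Jn/k+O_k(1)$, which proves the second claim.

\emph{(d)} The MAP detector with fair tie-breaking outputs $-1$ with probability $\chi(y)=\frac12(1-\sgn L(y))$, which is decreasing by \eqref{incr}. Hold this detector fixed and vary $J_{ij}$. Since $\chi(-y)=1-\chi(y)$, its error probability is $E_+\chi$. The derivative of this quantity is
\[
\Cov_+\big(\chi(y),x_ix_j\big)=\Cov_+\big(\chi(y),\langle x_ix_j\rangle_{\gamma\one+\varepsilon y}\big).
\]
For $\gamma\ge\varepsilon$, the second function is increasing in $y$ by Griffiths' inequality. The covariance is therefore nonpositive, by FKG for $p_+$. Re-optimizing the detector can only lower the error. Thus the continuous function $J_{ij}\mapsto P_e$ has a nonpositive upper right derivative everywhere, and so it is nonincreasing. \hfill$\blacksquare$

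\end{document}
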